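# The Cost of Migration in Dynamic Coupled and k-Sided Placement

Claude

*Autonomous unpublished manuscript*

**Abstract** In *k-sided placement*, each job occupies a tuple of $k$ capacitated nodes. *Coupled placement* is the case $k=2$. We study these problems when $n$ jobs arrive and depart and may be migrated. We assume that the active jobs always fit fractionally, that each job has polynomially many allowed tuples, and that its nonzero demands are within a fixed factor of its migration cost.

For every fixed $k\ge2$ and capacity blowup $c>1$, we show that the optimal amortized migration for maintaining a fractional placement is $(\log n)^{\Theta(1)}$. The upper bound is achieved by a deterministic online algorithm. The lower bound holds offline and for unit jobs. Coupled placement is thus exponentially more expensive to maintain than its one-sided special case, graph orientation. For unit jobs with polylogarithmically many tuples, $k\ge3$ and $c>2$, the optimal exponent of $\log n$ lies between $\log\lceil k/2\rceil/\log(c+1)$ and $\log k/\log(c/2)$.

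Finally, if no single demand exceeds its node's capacity, we maintain an integral placement with blowup $O(\log k/\log\log k)$, which matches the static integrality gap. Its expected amortized migration is polylogarithmic against an oblivious adversary.

## 1 Introduction

A job in a data center usually holds several resources at once, such as a processor and a disk, and only some combinations suit it. Korupolu, Meyerson, Rajaraman and Tagiku [11] modeled this by coupled and $k$-sided placement. They showed that a fixed set of jobs can be placed with a capacity blowup that depends only on $k$.

In a running system the set of jobs is not fixed, and a good placement decays unless jobs are moved. The online algorithm of [11] avoids this issue by rejecting jobs, and its jobs never leave. We ask whether the static guarantee can be kept at all times, with every job placed, and how much migration that takes.

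For $k=1$ and unit jobs, constant blowup is possible with logarithmic amortized migration [15]. Much less suffices when each job has two choices [10,16,17]. For $k\ge2$, moving one job can displace a job on each of $k$ nodes, so repairs branch. The general methods that we know of need either a blowup that grows with the size of the system [1] or polynomial migration. We show that polylogarithmic migration suffices for jobs with proportional demands, and that it is necessary as soon as there are two sides.

### 1.1 Problem definition

We are given $k$ sets of nodes, called sides. Node $u$ has capacity $C_u>0$. There are $n$ jobs and $T$ rounds. Job $j$ is active during an interval $I_j$ of rounds. It has a *size* $w_j>0$, which is the cost of migrating it, and a list $E_j$ of at most $N$ tuples, where $N\ge 2$. A tuple has one node from each side. On tuple $e$, job $j$ has demand $d_j(e,u)\ge0$ at each $u\in e$, and no demand elsewhere. An online algorithm learns of each arrival and departure when it happens. By merging rounds without updates, we may assume $T\le2n+1$.

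A *fractional placement* gives each active job a probability distribution $x_j$ on $E_j$. It is *integral* if every $x_j$ is a single tuple. It has *blowup* $c$ if the load $\sum_{j,e}x_j(e)d_j(e,u)$ is at most $cC_u$ at every node $u$.

The *movement* of a job is the sum of the total variation distances between its distributions in consecutive rounds. For integral placements this is its number of migrations. The *recourse* is $\sum_jw_j\cdot(\text{movement of }j)$ divided by $W=\sum_jw_j$.

**Assumption 1 (Feasibility)** *In every round, the active jobs have a fractional placement of blowup 1.*

**Assumption 2 (Proportional demands)** *There is $F\ge1$ such that every nonzero $d_j(e,u)$ lies in $[w_j,Fw_j]$.*

We write $K=kF$. *Unit jobs* have all sizes and demands equal to 1, so that $K=k$. Some restriction like Assumption 2 is necessary: with unit sizes and arbitrary demands, blowup $c$ needs recourse $n^{\Omega(1/c)}$ even for $k=1$ [12].

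### 1.2 Our Results

In this summary $k\ge2$, $F$ and $c>1$ are fixed, and both assumptions hold. Our first result is an upper bound.

- A deterministic online algorithm maintains a fractional placement of blowup $c$ with recourse $O((\log n)^{\beta}\log N)$, for any $\beta>1+\log_cK$. If $c>2$, any $\beta>\log_{c/2}K$ works (Theorem 1).
- If no demand exceeds its node's capacity, a randomized online algorithm maintains an integral placement of blowup $O(c\log k/\log\log k)$. It has the same expected recourse bounds against an oblivious adversary (Theorem 2).

If placement costs are also proportional to sizes, both results extend to keep the cost within $1+\epsilon$ of the current optimum (Corollaries 1 and 2). The proofs use only that a tuple has at most $k$ nodes. They therefore also cover routing along paths of at most $k$ links.

Our second result is a lower bound. It holds for offline fractional solutions, on instances with unit jobs and $N=(\log n)^{O(1)}$ in which every round is integrally feasible.

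- For $k\ge3$, blowup $c$ requires recourse $\Omega((\log n)^{\beta})$ for every $\beta<\log_{c+1}\lceil k/2\rceil$ (Theorem 3).
- For coupled placement, blowup $c$ requires recourse $(\log n)^{\Omega(1/(c^2\log2c))}$ (Theorem 4).

On this class of instances, the ratio between our upper and lower exponents for fractional placement tends to 1 as $k$ and $c$ both grow. For $k=1$, the same class admits constant blowup with recourse $O((\log\log n)^2)$.

### 1.3 Related Work

For static $k$-sided placement, [11] gives blowup $k+1$ at optimal cost, and an integrality gap of $\Omega(\log k/\log\log k)$. Harris and Srinivasan [9] match this gap in the blowup.

Awerbuch, Azar, Plotkin and Waarts [1] handle arrivals and departures with logarithmic blowup and logarithmic recourse. Periodic rebuilding in the style of Bentley and Saxe [2] gives constant blowup with polynomial recourse. For one side and arrivals only, see Gupta, Kumar and Stein [7] and Krishnaswamy, Li and Suriyanarayana [12].

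Unit jobs with $k=1$ and $N=2$ give the graph orientation problem of Brodal and Fagerberg [5]. Hiken and Wein [10] recently reduced its recourse to $O(\log\log n)$ for constant arboricity, and [16,17] improve this further. A lower bound of $\Omega(2^{\log^*n})$ appears in [18]. It is the best earlier lower bound that we know for unit jobs and arbitrary constant blowup. Like [10,16], our analysis uses a hierarchy of time intervals.

Bhattacharya, Buchbinder, Levin and Saranurak [3] maintain solutions of mixed packing and covering programs with recourse competitive with the best offline solution. That guarantee does not say how large the offline recourse is, which is our question. Our algorithm combines their multiplicative updates at violated constraints with restarts familiar from metrical task systems [4]. The new part of the upper bound is Lemmas 2 and 3.

Our rounding combines the slots of Shmoys and Tardos [14], maintained online as in [12], with Moser–Tardos resampling [13]. Dynamic versions of resampling are studied in [6,8]. We include a proof of the form that we need.

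## 2 Maintaining a fractional placement

Fix $0<\epsilon\le1/10$ and $\gamma>0$. Write $a_j(e,u)=d_j(e,u)/w_j$. Every nonzero $a_j(e,u)$ is at least 1, and $\sum_ua_j(e,u)\le K$. Let $x_+=\max(x,0)$.

### 2.1 The algorithm

Set $\eta=\ln(2N)/\epsilon$ and $\delta=\epsilon/(\eta K)$. In algorithm CHARGE, each job $j$ keeps a price $\pi_j(e)$ for each of its tuples, initially zero. Its placement is always $x_j(e)\propto\exp(-\eta\pi_j(e))$. In each round, the following *step* is repeated while some node $u$ has load above $cC_u$.

1. **Charge $u$:** For every active job $j$ and every $e\in E_j$, add $\delta a_j(e,u)$ to $\pi_j(e)$.
2. **Restart:** Every job whose prices are now all at least 1 resets them to zero.

A *phase* of $j$ is the run of steps after its arrival or a restart, up to and including its next restart. Let $P_j$ be its number of phases, not counting a final unfinished one. For a set $S$ of steps, let $\mu_u(S)$ be $\delta$ times the number of steps in $S$ that charge $u$.

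Every phase $\phi$ of $j$ and every $e\in E_j$ satisfy $\sum_ua_j(e,u)\mu_u(\phi)\ge1$. Since the nonzero coefficients are at least 1, also

$$\sum_ua_j(e,u)\min(1,\mu_u(\phi))\ge1.\tag{1}$$

Fix any finite prefix of the run. Let $P=\sum_jw_jP_j$. Let $Y$ be the sum over all steps of $\delta C_u$, where $u$ is the node charged.

**Lemma 1** *We have $cY\le\frac{1+2\epsilon}{1-\epsilon}(P+W)$. The movement of job $j$ is $O(\eta(P_j+1))$.*

*Proof* Say that $j$ *pays* $\delta\sum_ex_j(e)a_j(e,u)$ when $u$ is charged. Weighted by sizes, the payments in a step add up to $\delta$ times the load of $u$, which exceeds $c\delta C_u$.

Let $Z=\sum_e\exp(-\eta\pi_j(e))$. Since $\eta\delta a_j(e,u)\le\epsilon$, a payment of $p$ lowers $\ln Z$ by at least $(1-\epsilon)\eta p$. In any phase, finished or not, $\ln Z$ starts at most at $\ln N\le\epsilon\eta$ and stays at least $-\eta(1+\epsilon)$. So $j$ pays at most $(1+2\epsilon)/(1-\epsilon)$ per phase, which proves the first claim.

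A charge multiplies $x_j(e)$ by at least $1-\eta\delta a_j(e,u)$. Hence a payment of $p$ moves $j$ by at most $\eta p$. A restart moves it by at most 1. ∎

### 2.2 Counting phases

We now bound $P$ in terms of $Y$. If the set of jobs were fixed, averaging (1) over one feasible placement would give $P\le Y$. Here different phases must be compared with different feasible placements, and each charge should be counted about once.

Pad $T$ to a power of two. A *window* is a dyadic interval of rounds, which we identify with its set of steps. The windows form a binary tree with $H=\log_2T+1$ levels. Define

$$q_0=\frac{2K(1+\gamma)}{\epsilon},\qquad R=q_0\left(\frac H\epsilon\right)^{1/\gamma},\qquad \psi(x)=\int_0^x\min\{1,(s/R)^\gamma\}\,ds.$$

The function $\psi$ is convex, with $\psi(0)=0$ and $0\le\psi'\le1$. For $x\ge0$ and $\lambda\ge1$,

$$x-\psi(x)\le R,\qquad\psi(x)\le x(x/R)^\gamma,\qquad\psi(\lambda x)\le\lambda^{1+\gamma}\psi(x).\tag{2}$$

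The last inequality also gives $x\psi'(x)\le(1+\gamma)\psi(x)$.

For the analysis, every job and every node sends divisible tokens up the tree.

- Each phase of job $j$ creates one token at the smallest window containing it. Let $r_J(\phi)$ be the amount of the token of $\phi$ that reaches window $J$, and let $q_{j,J}=\sum_{\phi\subseteq J}r_J(\phi)$. The job spends $\psi(q_{j,J})$ at $J$, taking the same fraction from each phase. It passes the rest to the parent.
- Node $u$ creates $\mu_u(J)$ tokens at each one-round window $J$. If $y_{u,J}$ tokens reach $J$, the node spends $b_{u,J}=\psi((y_{u,J}-2)_+)$ there. It passes the rest to the parent.

The spending of a node is defined without reference to any job. It nevertheless keeps pace with all jobs in every window.

**Lemma 2** *For every job $j$, tuple $e\in E_j$ and window $J$,*
$$\psi((q_{j,J}-2K)_+)\le K^\gamma\sum_ua_j(e,u)\,b_{u,J}.$$

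*Proof* Fix a node $u$. Let $\nu$ be $\mu_u$, scaled down on each phase $\phi$ of $j$ so that $\nu(\phi)=\min(1,\mu_u(\phi))$, and set to zero outside these phases. Put

$$z_{u,J}=\sum_{\phi\subseteq J}r_J(\phi)\nu(\phi),\qquad s_J=\sum_{\phi\not\subseteq J}\nu(\phi\cap J).$$

At most two phases meet $J$ without lying in it, so $s_J\le2$. We claim that $y_{u,J}\ge z_{u,J}+s_J$. For a one-round window this says $\mu_u(J)\ge\nu(J)$.

Suppose that the claim holds at $J$, and drop the subscripts. The map $y\mapsto y-\psi((y-2)_+)$ is nondecreasing. Also $z\le q$, and $\psi(x)/x$ is nondecreasing (we read it as 0 at $x=0$). So the node passes on at least

$$z+s-\psi(z)\ \ge\ z\,(1-\psi(q)/q)+s.$$

The first term on the right is the contribution of the phases inside $J$ to the parent's $z$. The terms $s$ of the two children add up to the parent's $s$, plus $\nu(\phi)$ for the phase, if any, whose token is created at the parent. This proves the claim by induction.

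By (1), $\sum_ua_j(e,u)z_{u,J}\ge q_{j,J}$. The claim therefore gives $\sum_ua_j(e,u)(y_{u,J}-2)_+\ge(q_{j,J}-2K)_+$. Apply Jensen's inequality with the weights $a_j(e,u)/K$, whose sum is at most 1, and then (2):

$$\sum_ua_j(e,u)b_{u,J}\ge K\psi\!\left(\frac{(q_{j,J}-2K)_+}{K}\right)\ge K^{-\gamma}\psi((q_{j,J}-2K)_+).\qquad∎$$

**Lemma 3** *The following two bounds hold.*

*(a) $(1-2\epsilon)P\le2K^\gamma Y+(2R+1)W$.*

*(b) $(1-2\epsilon)P\le K^\gamma Y+2H(R+1)W$.*

*Proof* We first show that, for all $q\ge0$,
$$\psi(q)-\psi((q-2K)_+)\le\epsilon\psi(q)+\epsilon q/H.$$
If $q\ge q_0$, the left side is at most $2K\psi'(q)\le\epsilon\psi(q)$. If $q<q_0$, it is at most $q(q_0/R)^\gamma=\epsilon q/H$.

Now $\sum_J\psi(q_{j,J})\le P_j$ and $\sum_Jq_{j,J}\le HP_j$. So replacing $\psi(q_{j,J})$ by $\psi((q_{j,J}-2K)_+)$ loses at most $2\epsilon P_j$ over all windows.

Let $t$ be any round of $J$. Averaging Lemma 2 over a feasible placement for round $t$ gives

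$$\sum_{j\text{ active at }t}w_j\psi((q_{j,J}-2K)_+)\le K^\gamma\sum_uC_ub_{u,J}.\tag{3}$$

Nodes spend only the tokens that they create, so $\sum_J\sum_uC_ub_{u,J}\le Y$.

For (a), sum (3) over the first and last rounds of every window. Consider the windows that meet $I_j$ and have neither end in $I_j$. They all contain $I_j$, so they form a chain ending at the root. At most $2R+1$ tokens of $j$ reach the smallest of them, and all other tokens of $j$ are spent below it. If there is no such window, at most $R$ tokens leave the root. In both cases $j$ spends at least $P_j-2R-1$ tokens in windows where it is counted.

For (b), sum (3) over one round of every window, and count $j$ only in windows inside $I_j$. The interval $I_j$ is a union of at most $2H$ maximal windows. Each passes on at most $R$ tokens, and fewer than $2H$ phases lie in none of them. So $j$ spends at least $P_j-2H(R+1)$ tokens where it is counted. ∎

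**Theorem 1** *Under Assumptions 1 and 2, CHARGE maintains a fractional placement of blowup $c$.*

*(a) If $c=2(1+10\epsilon)K^\gamma$, its recourse is $O(\epsilon^{-2}R\log N)$.*

*(b) If $c=(1+10\epsilon)K^\gamma$, its recourse is $O(\epsilon^{-2}HR\log N)$.*

*Proof* For $\epsilon\le1/10$ we have $1+2\epsilon\le(1-\epsilon)(1+10\epsilon)(1-3\epsilon)$. By Lemma 1, the term containing $Y$ in the relevant part of Lemma 3 is at most $(1-3\epsilon)(P+W)$. Hence $P=O(RW/\epsilon)$ in case (a), and $P=O(HRW/\epsilon)$ in case (b).

This bounds $Y$ on every finite prefix of the run. Each step adds at least $\delta\min_uC_u$ to $Y$, so every round ends. The recourse bound follows from Lemma 1. ∎

Taking $\epsilon$ small and solving for $\gamma$ gives the exponents of Section 1.2. The algorithm does not need to know $n$ or $T$. For fixed parameters, it runs in time polynomial in the input length and $W/\min_uC_u$.

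For $K=1$, taking $\gamma=\log_2(2H)$ in (a) gives recourse $O(\log\log n\cdot\log N)$. We record this for comparison with Section 4. For $N=2$ it is known [10,16].

### 2.3 Placement costs

Suppose that placing $j$ on $e$ costs $f_j(e)\in[w_j,Fw_j]$. Let $\mathrm{OPT}_t$ be the least cost of a fractional placement of blowup 1 in round $t$.

**Corollary 1** *With $K=(k+1)F$, the guarantees of Theorem 1(b) can be achieved together with cost at most $c\cdot\mathrm{OPT}_t$ in every round $t$.*

*Proof* Add one node to all tuples, with demands $f_j(e)$ and with capacity $\mathrm{OPT}_t$ in round $t$. Define $Y$ using the capacity at the time of each step. In the proof of Lemma 3(b), apply (3) at the round of $J$ where $\mathrm{OPT}_t$ is least. Every token spent at $J$ was created in a round of $J$, when the capacity was at least as large. So the right sides of (3) still add up to at most $K^\gamma Y$. The rest of the proof is unchanged. ∎

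## 3 Maintaining an integral placement

Assume that $d_j(e,u)\le C_u$ for all listed tuples. Let $L$ be the least positive integer with $k4^L\le(L-1)!$, so that $L=O(\log k/\log\log k)$. We round online a sequence of fractional placements with blowup $c$ and recourse $\rho$. The sequence must not depend on our random choices.

**Slots.** Divide the jobs into classes with sizes in $[(2F)^i,(2F)^{i+1})$, and treat each class separately. Give each job a private copy of $[0,1)$. Label its points by tuples so that tuple $e$ has measure $x_j(e)$. A point lies in *bin* $(u,q)$ if its tuple has demand in $(2^{-q-1}C_u,2^{-q}C_u]$ at $u$. Divide each bin into *slots* of measure 1, the last of which may be smaller.

When $x_j$ changes by $\alpha$ in total variation, relabel points of measure $\alpha$. Arrivals and departures count as $\alpha=1$. In each bin, fill holes with points from the end, and append new points at the end. Points of measure at most $(k+1)\alpha$ are *changed*, meaning that they are new or have a new tuple or slot.

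**Resampling.** Each job holds one of its points and is placed on that point's tuple. To *redraw* a job is to give it a fresh uniform point and append it to a queue. Each round proceeds as follows, with all ties broken by a fixed rule.

1. Redraw every new job and every job whose point was changed.
2. While the queue is nonempty, remove its first job. If its point shares a slot with the points of $L-1$ other jobs, redraw these $L$ jobs.

**Lemma 4** *Let $D$ be the measure of changed points in a nonempty class, summed over all rounds. The expected number of redraws in the class is $O(D)$. At the end of each round, every slot holds fewer than $L$ jobs.*

*Proof* Record the run as a forest with one vertex per redraw. The roots are the redraws of step 1. When the removal of a queue entry causes $L$ redraws, they become its children, and we record the slot and the jobs.

The forest determines the order of the recorded events. Each event concerns points that are discarded right after it, so different events concern different draws. The probability that a run begins with a given finite forest is therefore at most the product of the probabilities of its events under independent uniform points.

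For a fixed job and round, the possible events of step 2 that involve this job have total probability at most $k/(L-1)!$. Weight each forest by its product of probabilities, times 2 per vertex. Let $\Phi$ be the total weight of all the ways to extend one vertex. Then $\Phi\le2$ by induction on depth, since $1+k(2\cdot2)^L/(L-1)!\le2$.

A possible root of probability $p$ thus contributes a factor of at most $1+4p$. So all forests together weigh at most $e^{4D}$, and the probability of $s$ or more redraws is at most $2^{-s}e^{4D}$. As $D\ge1$, the first claim follows.

Consider the first round that ends with $L$ jobs in one slot. One of them was redrawn in this round, since otherwise they shared the slot a round earlier. Take the last time that one of them left the queue. None of them was redrawn then or later, so they already shared the slot. Step 2 would then have redrawn that job, a contradiction. ∎

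**Theorem 2** *Suppose that Assumptions 1 and 2 hold, no demand exceeds its node's capacity, and the input is oblivious. If CHARGE has blowup $c$ and recourse $\rho$, its rounding has blowup at most $(2c+4)L$ and expected recourse $O(kF(\rho+1))$.*

*Proof* A bin $(u,q)$ of measure $\ell$ has at most $\ell+1$ slots. It therefore puts load at most $L(\ell+1)2^{-q}C_u$ on $u$. The terms $\ell2^{-q}C_u$ add up to at most twice the fractional load. By Assumption 2, each pair $(u,q)$ occurs in at most two classes. So the load of $u$ is at most $L(2c+4)C_u$.

In each class, $D$ is at most $k+1$ times the total fractional movement, counting arrivals and departures. Sizes in a class differ by a factor below $2F$. Lemma 4 now gives the recourse. ∎

For constant $c$, this blowup is optimal under Assumption 1 up to a constant factor, by the integrality gap of [11].

**Corollary 2** *Assume the hypotheses of Theorem 2 and the costs of Section 2.3. For fixed $k$, $F$ and $0<\epsilon\le1$, one can maintain an integral placement with cost at most $(1+\epsilon)\mathrm{OPT}_t$, blowup $O(L/\epsilon)$ and expected recourse $(\log n)^{O(1)}\log N$.*

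*Proof* Apply Corollary 1 with $c=1+\epsilon/3$. Before rounding, keep only the cheapest mass $\epsilon/3$ of each $x_j$, and rescale it to 1. Shifting mass $\alpha$ between two tuples changes the kept part by at most $\alpha$ in total variation. So loads and movement grow by a factor of at most $3/\epsilon$. By Markov's inequality, each kept tuple costs at most $1/(1-\epsilon/3)$ times the job's fractional cost. ∎

## 4 Lower bounds on migration

Fix $k\ge2$ and $c>1$. We give each node a set of rounds in which its load is inspected. Each job has $B$ special rounds, and each of its tuples is inspected in all but at most one of them. A job can therefore avoid inspections only by moving often. We arrange that the inspected capacity is too small for the jobs to stay put.

### 4.1 From random objects to instances

Let $\tau$ be a random element of a countable set. Each value of $\tau$ has a nonempty set $X(\tau)$ of at most $B$ of the $T$ rounds. Let $M$ be the number of different such sets. We are also given a countable indexed family of events of positive probability, called *views*.

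Some values of $\tau$, of total probability at least $1/2$, are *regular*. A regular $\tau$ has $|X(\tau)|=B$ and an interval of rounds $I(\tau)\supseteq X(\tau)$. In each round $t\in I(\tau)$ it makes a *request*, which is a set of at most $k$ views. It makes at most $N$ different requests.

Every request must *cover* $\tau$: whenever one $\tau'$ is picked from each view of the request, the sets $X(\tau')$ together contain all but at most one element of $X(\tau)$.

The *ratio* of a view $V$ in round $t$ is $\Pr[\tau\text{ requests }V\text{ at }t]/\Pr[V]$. Let $\Lambda(\tau')$ be the maximum, over $t$, of the sum of the ratios of the views that contain $\tau'$.

**Lemma 5** *There is a $k$-sided instance with $n$ unit jobs, each with at most $N$ tuples, where $n\ge M$ and $\log n=O(\log(MT))$. Every round is integrally feasible. Every sequence of fractional placements of blowup $c$ has recourse at least*
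$$B\,\big(\Pr[\tau\text{ is regular}]-c\,\mathbb E\Lambda\big)-3.$$

*Proof* On each side, create one node for each set $X(\tau)$ and one for the empty set.

A *trial* draws $\tau$. If $\tau$ is regular, the trial creates a job active on $I(\tau)$, with one tuple for each different request. To form this tuple, draw one $\tau'$ from the conditional distribution on each view of the request. Pad the sets $X(\tau')$ with empty sets to a list of length $k$, and assign the list to the sides in uniformly random order. In round $t$, the job's *intended* tuple is that of its request at $t$.

In any round, a trial intends to use a given node with set $X\neq\emptyset$ with probability at most
$$p_X=\frac1k\sum_{\tau':X(\tau')=X}\Pr[\tau']\Lambda(\tau').$$
The sum of $p_X|X|$ over all these nodes is at most $B\,\mathbb E\Lambda$.

Let $\zeta=1/(2ckMB)$, and run $n_0=\lceil\zeta^{-2}\ln(4kMT)\rceil$ independent trials. Give each node with set $X\ne\emptyset$ capacity $\lceil n_0(p_X+\zeta)\rceil\le n_0(p_X+2\zeta)$. Give the other nodes capacity $n_0$. By Hoeffding's inequality and a union bound, there is an outcome in which all intended placements fit and the number of jobs is $n\ge n_0(\Pr[\text{regular}]-\zeta)\ge M$.

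Consider any solution of blowup $c$. Sum, over all nodes, the node's loads in the rounds of its set. This sum is at most $n_0(cB\,\mathbb E\Lambda+1)$.

By the covering property, an integrally placed job that migrates $s$ times contributes at least $B-(s+1)$ to the sum. The same holds for a fractional job of movement $s$. Indeed, coupling consecutive distributions optimally gives a random integral trajectory with $s$ migrations in expectation.

The total movement is thus at least $n(B-1)-n_0(cB\,\mathbb E\Lambda+1)$. The lemma follows because $n\le n_0$ and $\zeta B\le1$. ∎

### 4.2 Labeled trees

Fix $b\ge2$ and let $r$ grow. Set $B=b^r$ and $Q=B^3$. For a parameter $m$ chosen later, let $T=Q^m$. We write each round as $m$ digits in base $Q$, with position $m$ the most significant.

Our object $\tau$ is a labeling of the complete $b$-ary tree of height $r$. This tree has fewer than $2B$ vertices, and $v^+$ denotes the parent of $v$. Each vertex $v$ has two labels.

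- It has an integer *level* $\ell(v)$. Levels are 0 at the leaves and increase strictly toward the root. The *gap* above $v$ is $\ell(v^+)-\ell(v)$.
- It has a digit at each position $p$ with $\ell(v)<p\le m$. It inherits all digits of its parent. Its digit at position $\ell(v^+)$ is its *edge digit*.

Each leaf spells a round, and $X(\tau)$ is the set of these rounds. Call $\tau$ regular if its root has level at most $m$ and siblings always have different edge digits. Then $I(\tau)$ is the interval of rounds that extend the digits of the root.

Let $\tau$ be regular and let $t$ be any round. Take the least $h\ge0$ such that some leaf agrees with $t$ at all positions above $h$. The leaves that do so are exactly those below one vertex $v$ with $\ell(v)\le h<\ell(v^+)$, where $\ell(v^+)=\infty$ for the root. We say that $t$ *exits* $\tau$ at $(v,h)$. If $v$ is the root and $t\in I(\tau)$, then $h=\ell(v)$. The request of $\tau$ at $t$ will depend only on the exit, so $N\le2B(m+1)$.

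We use two distributions on labelings. Each is built from independent, unbounded, positive integer variables $g_1,\dots,g_r$, and we put $g_{r+1}=1$. Each assigns a set $A(v)$ of leaves to every non-root vertex $v$. Both have the following properties.

- **(P1)** The gaps from a leaf to the root are distributed as $g_1,\dots,g_r$. Given all labels in the subtree of a vertex of height $i$, the gaps from it to the root are distributed as $g_{i+1},\dots,g_r$.
- **(P2)** Condition on all levels. Then each leaf spells a uniform round. If the root has level at most $m$, the edge digits of siblings are independent, and the edge digit of $v$ is uniform and independent of the rounds spelled by $A(v)$.

A regular tree $\tau$ can request two kinds of views.

The *piece view* of $(v,h)$ is the event that the subtree of $v$ has the same labels as in $\tau$ and that $\ell(v^+)>h$. It is requested only when $t$ exits $\tau$ at $(v,h)$ or at $(v^+,h)$. In both cases $h$ is determined by $t$ and the labels of the subtree, and $t$ exits every regular tree of the view at $(v,h)$. So, among the piece views requested at $t$, a regular tree lies in at most one, and any tree lies in at most $2B$.

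The *rest view* of $v$ is the event that the leaves of $A(v)$ spell the same rounds as in $\tau$. It is requested only when $t$ exits $\tau$ at $v$ or below it. Then $t$ agrees with the edge digit of $v$, so by (P2) the ratio is at most $1/Q$. Rest views therefore contribute at most $2B/Q$ to $\Lambda$.

We will choose $m\ge2^r$ so that the root has level above $m$ with probability at most $B^{-2}$. By (P2), $\tau$ is then irregular with probability $O(B^{-2})$. Also $M\ge T/B$, so Lemma 5 gives $\log n=\Omega(m)$ and $N=(\log n)^{O(1)}$.

### 4.3 Three or more sides

**Theorem 3** *Let $k\ge3$, $c>1$ and $\beta<\log_{c+1}\lceil k/2\rceil$. For infinitely many $n$ there is an instance with $n$ unit jobs and $N=(\log n)^{O(1)}$, integrally feasible in every round, on which every fractional solution of blowup $c$ has recourse $\Omega((\log n)^\beta)$.*

*Proof* Let $b=\lceil k/2\rceil$ and $s=\lfloor k/2\rfloor$, and let $r$ be a multiple of $s$. Choose $\lambda>c+1$ with $\beta<\log_\lambda b$. For $1\le i\le r+1$, let $g_i$ be geometric on $\{1,2,\dots\}$ with success probability $p_i=\lambda^{i-r-1}$.

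*The distribution.* All vertices of height $i$ have level $g_1+\dots+g_i$. Each position that is not a level carries one uniform digit, common to the whole tree. Cut the edges of the tree into $s$ layers of $r/s$ generations each. A layer is a disjoint union of trees of height $r/s$, called *blocks*. In each layer, choose independent uniform edge digits for one block and copy them to the other blocks.

Let $A(v)$ consist of the leaves that are not below $v$, but are below the top of the block containing the edge $vv^+$. No such leaf uses the edge digit of $v$ or a copy of it, so (P2) holds. Given the levels, the distribution of the labels in a subtree of height $i$ depends only on $g_1,\dots,g_i$. So (P1) holds.

*The requests.* Suppose that $t\in I(\tau)$ exits at $(v,h)$. Request the piece view of $(v',h)$ for each child $v'$ of $v$. Unless $v$ is the root, also request the rest view of $v$. Then replace $v$ by the top of the block containing $vv^+$, and continue requesting rest views in this way until the root is reached.

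This makes at most $b+s=k$ views. The rest views cover all leaves not below the exit vertex. The piece views cover those below it, unless the exit vertex is itself a leaf.

*The ratios.* Consider a piece view of $(v',h)$, where $v'$ has height $i-1$, and let $d=h-\ell(v')$. A tree that requests it has the prescribed subtree and satisfies $g_i\le d<g_i+g_{i+1}$. By (P1), the ratio is at most

$$\frac{\Pr[g_i\le d<g_i+g_{i+1}]}{\Pr[g_i>d]}=\frac{p_i}{1-p_i}\sum_{y=0}^{d-1}\left(\frac{1-p_{i+1}}{1-p_i}\right)^y\le\frac{p_i}{p_{i+1}-p_i}=\frac1{\lambda-1}.$$

Take $m=r\lceil\lambda^r\ln(rB^2)\rceil$, so that the root has level above $m$ with probability at most $B^{-2}$. Irregular trees have $\Lambda=O(B)$. Hence $\mathbb E\Lambda\le1/(\lambda-1)+O(1/B)$. As $c<\lambda-1$, Lemma 5 gives recourse $\Omega(b^r)$.

*The size.* The set $X(\tau)$ is determined by the levels that are at most $m$, at most $m$ common digits, and at most $2sb^{r/s}$ edge digits. Since $b^{1/s}\le2<\lambda$, we get $\log n=O(\log(MT))=O(r^3\lambda^r)$. The theorem follows. ∎

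### 4.4 Coupled placement

The requests above need at least two pieces and one rest view. With two sides, we must either keep the subtree of $v$ whole or merge half of it with the rest. We choose between these according to where $h$ falls in the gap above $v$. Heavy-tailed gaps make both choices cheap.

Let $\theta=(100c)^{-2}$ and $a_i=2\theta^{-(r-i)/\theta}$. For $1\le i\le r$ and integers $d\ge0$, let
$$\Pr[g_i>d]=G_i(d)=(1+d/a_i)^{-\theta}.$$
Call a value $y$ of $g_i$ *short* if $\Pr[g_i\le y]\le\sqrt\theta$.

**Lemma 6** *For integers $d\ge0$ and $1\le i\le r$, the following hold.*

*(a) $\Pr[g_i\le2d\text{ or }g_i\text{ is short}\mid g_i>d]\le2\sqrt\theta$.*

*(b) $\Pr[g_i\le d<g_i+g_{i+1}]\le5\theta\,G_i(d)$.*

*(c) If $i<r$, $d\ge1$, and $D$ is an integer with $\Pr[g_{i+1}<D]>\sqrt\theta$, then*
$$\Pr[d\le g_{i+1}<2d\mid g_i+g_{i+1}=D]\le20\sqrt\theta.$$

*Proof* Write $g,G,a$ for index $i$, and $\bar g,\bar G,\bar a$ for index $i+1$. When $i<r$ we have $a\ge\bar a\ge2$ and $(\bar a/a)^\theta=\theta$. We use the bounds $1-G(d)\le\theta d/a$ and $G(\lfloor d/2\rfloor)\le2^\theta G(d)$. The latter gives
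$$\Pr[d/2<g\le d]\le\theta G(d).\tag{4}$$

(a) By (4), the first event has conditional probability at most $\theta$. If the largest short value is $y>d$, the second has conditional probability $1-G(y)/G(d)\le1-G(y)\le\sqrt\theta$.

(b) For $i=r$ the event is $g=d$, and (4) applies. Otherwise the event requires $g>d/2$ or $\bar g>d/2$. So its probability is at most $\theta G(d)+2(1-G(d))\bar G(d)$. If $d\le a$, then $1-G(d)\le\theta$ and $\bar G(d)\le G(d)$. If $d>a$, then
$$\bar G(d)/G(d)=\theta\big((a+d)/(\bar a+d)\big)^\theta\le2\theta.$$

(c) Let $\varphi(x)=\theta a^\theta(a+x)^{-1-\theta}$, so that $\Pr[g=x]=\int_{x-1}^x\varphi$. This probability is at least $\varphi(D)$ for $1\le x\le D$. Since $a\ge2$, it is at most $4\varphi(D)$ for $x\ge D/2$. Define $\bar\varphi$ likewise. The hypothesis gives $\Pr[g+\bar g=D]\ge\sqrt\theta\,\varphi(D)$.

Consider the outcomes with $g+\bar g=D$ and $d\le\bar g<2d$. Those with $\bar g\le D/2$ have probability at most $4\theta\varphi(D)$, by (4) applied to $\bar g$ at $2d-1$. The others have probability at most $4\bar\varphi(D)(1-G(D))$.

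It remains to show that $\bar\varphi(D)(1-G(D))\le4\theta\varphi(D)$. For $D\ge a$ we have $\bar\varphi(D)\le4\theta\varphi(D)$. For $D<a$ we have $\bar\varphi(D)\le\theta/D$, $1-G(D)\le\theta D/a$ and $\varphi(D)\ge\theta/(4a)$. ∎

**Theorem 4** *Let $c>1$. For infinitely many $n$ there is a coupled placement instance with $n$ unit jobs and $N=(\log n)^{O(1)}$, integrally feasible in every round, on which every fractional solution of blowup $c$ has recourse $(\log n)^{\Omega(1/(c^2\log2c))}$.*

*Proof* *The distribution.* Take $b=2$. The level of the root is distributed as $g_1+\dots+g_r$. If a vertex of height $i$ has level $\ell$, its children independently receive levels distributed as $g_1+\dots+g_{i-1}$ conditioned on $g_1+\dots+g_i=\ell$. Every digit that is not inherited is uniform and independent. Let $A(v)$ be the set of all leaves not below $v$.

Along any path from a leaf to the root, the levels are distributed as the partial sums of the $g_i$. Given $\ell(v)$, the labels in the subtree of $v$ are independent of the levels above it. So (P1) holds, and (P2) is immediate.

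*The requests.* Suppose that $t\in I(\tau)$ exits at $(v,h)$, where $v$ has height $i$. Let $v_1,v_2$ be the children of $v$, and let $g$ be the gap above $v$, when these exist. Use the first rule that applies.

1. If $v$ is a leaf, request its rest view.
2. If $v$ is the root, request the piece views of $(v_1,h)$ and $(v_2,h)$.
3. If $g\le2(h-\ell(v))$, or $g$ is a short value of $g_{i+1}$, request the piece view of $(v,h)$ and the rest view of $v$.
4. Otherwise request the piece view of $(v_1,h)$ and the *splice view* of $(v,h)$.

The splice view is the event that $\ell(v)\ne h$ and that every vertex, except $v$ and those in the subtree of $v_1$, has the same labels as in $\tau$. Each request has at most two views and covers $\tau$.

*Piece views.* Consider a piece view of $(v,h)$, where $v$ has height $i$, and let $d=h-\ell(v)$. It can be requested by rule 3 at $v$, or by rule 2 or 4 at $v^+$. By (P1) and Lemma 6(a) and (b) with index $i+1$, its ratio is at most $2\sqrt\theta+5\theta\le7\sqrt\theta$.

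*Splice views.* Fix a splice view of $(v,h)$ that some tree requests at $t$, and let $v$ have height $i$. Let $U$ be the same event without the condition $\ell(v)\ne h$. The event $U$ fixes $D=\ell(v^+)-\ell(v_2)$ and $d=\ell(v^+)-h\ge1$. The probability of the digits prescribed by $U$ does not depend on $\ell(v)$. So, given $U$, the gap $g$ above $v$ is distributed as $g_{i+1}$ conditioned on $g_i+g_{i+1}=D$.

A requesting tree lies in $U$ and has $d\le g<2d$. Its gap is less than $D$ and is not short, so the hypothesis of Lemma 6(c) holds. Hence, given $U$, the request has probability at most $20\sqrt\theta\le1/2$. The same bound applies to the event $\ell(v)=h$, which is $g=d$. So the splice view has positive probability and ratio at most $40\sqrt\theta$.

In every tree $\tau'$ of this view, $h$ is the highest position at which $v_2$ disagrees with $t$. Thus a tree lies in at most one splice view requested at $t$ for each $v$. Now let $\tau'$ be regular. If $\ell(v)<h$ in $\tau'$, then $t$ exits $\tau'$ at $(v,h)$. If $\ell(v)>h$, it exits at $(v_2,h)$. So a regular tree lies in at most two splice views requested at $t$.

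*Conclusion.* Regular trees have $\Lambda\le87\sqrt\theta+2B/Q$, and all trees have $\Lambda=O(B)$. Take $m=r\lceil a_1(rB^2)^{1/\theta}\rceil$. Since $G_i(y)\le(a_1/y)^\theta$, the root has level above $m$ with probability at most $B^{-2}$. Therefore $c\,\mathbb E\Lambda\le0.87+o(1)$, and Lemma 5 gives recourse $\Omega(2^r)$.

Finally, $M\le T^B$, so $\log n=O(Bm\log Q)=2^{O(rc^2\log2c)}$. ∎

## 5 Concluding remarks

For feasible instances with proportional demands and polynomially many tuples per job, a fractional $k$-sided placement can be kept within any fixed blowup $c>1$ by polylogarithmic amortized migration. For every $k\ge2$, this much is necessary. Several questions remain open.

- For coupled placement with polylogarithmically many tuples and large $c$, we know the exponent only to lie between $\Omega(1/(c^2\log c))$ and $O(1/\log c)$.
- For $c=1+\epsilon$, our upper exponent grows like $1/\epsilon$, while our lower exponent stays bounded.
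- All our upper bounds are amortized, and the integral ones need an oblivious adversary.
- For coupled placement, our integral blowup is a constant much larger than the static bound of 3 in [11]. We do not know whether $3+\epsilon$ can be maintained with polylogarithmic recourse.
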